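\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem*{condoneprime}{Condition 1$'$}
\newtheorem*{condsixprime}{Condition 6$'$}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\F}{\mathrm F}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\dmu}{\,\mathrm d\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hW}{\widehat W}
\newcommand{\hM}{\widehat M}
\newcommand{\hA}{\widehat A}
\newcommand{\hP}{\widehat P}

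\title{\bf A Short Proof of the Loading Space Rate in Factor Models for High-dimensional Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loading space of a functional factor model can be estimated from sample autocovariance functions weighted through a Gaussian random projection. For $p$ series of length $n$ and factor strength $\delta$, the main theorem of Guo, Qiao, Wang and Wang gives the rate $p^{\delta}n^{-1/2}$ under white noise errors, with an extra term $p^{\delta-1}$ under weak serial correlation. We give a short proof based on one triangle inequality and one average over the projection. It needs no concentration inequality, no Lipschitz continuity and no invariant subspace theorem. The theorem is false as literally stated, and we prove it with two corrections, each shown to be necessary by a counterexample. First, its first-moment condition must be replaced by the sum-of-squares bound that the original proof uses. Second, the extra term must be $p^{\delta-1/2}$. The stated rate is thus obtained for all $p$ and $n$ under white noise, and for $p\gtrsim n$ under serial correlation. The same argument gives the stated rate for all $p$ and $n$ for a class of weights that includes the identity.
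\end{abstract}

\noindent{\it Keywords:} Autocovariance; Factor loading space; Functional time series; Random projection; Weight matrix.

\section{Introduction}

Large panels of curves recorded over time are often summarized by a few common factors. For a $p$-vector of functional time series on a compact interval $\cU$, Guo et al.\ (2026) proposed the model
\begin{equation}\label{model}
Y_t(\cdot)=AX_t(\cdot)+\eps_t(\cdot),\qquad t=1,\dots,n.
\end{equation}
Here $X_t(\cdot)$ contains $r$ latent curves, $A$ is a $p\times r$ loading matrix of rank $r$, and $\eps_t(\cdot)$ is an idiosyncratic error. The target is the column space $\cC(A)$.

Estimation of $\cC(A)$ from lagged autocovariances was developed for scalar series by Lam et al.\ (2011) and Lam and Yao (2012), and for matrices and tensors by Wang et al.\ (2019) and Chen et al.\ (2022). Guo et al.\ (2026) carried it over to \eqref{model} and added a weight built from a random projection. Subsequently, Qiao et al.\ (2025) studied a data-driven projection for scalar series, and Chang et al.\ (2026) constructed a goodness-of-fit test for \eqref{model}.

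This paper concerns Theorem~1 of Guo et al.\ (2026). Writing $\cD$ for the distance between $\cC(A)$ and its estimate, that theorem asserts that, if $p^\delta n^{-1/2}\to0$,
\begin{align}
\cD&=\Op(p^{\delta}n^{-1/2})&&\text{under white noise errors},\label{white}\\
\cD&=\Op(p^{\delta}n^{-1/2}+p^{\delta-1})&&\text{under weak serial correlation}.\label{serial}
\end{align}
The early arXiv version contains \eqref{white} only. Our numbering refers to the revised four-author manuscript.

Our contribution has two parts. On the side of the proof, we compare the sample autocovariance functions directly with their low-rank part, before any squaring. This bounds $\cD$ by a ratio of noise to signal. The noise is handled by taking an expectation over the projection, and the signal by the Cauchy--Schwarz inequality.

On the side of the statement, we show that the theorem cannot be proved verbatim. Both rates can fail under the original first-moment condition on the sample autocovariances, so we assume the sum-of-squares bound that the original proof takes from that condition. We then prove \eqref{white} without restriction and \eqref{serial} for $p\gtrsim n$. For $p=o(n)$ and $\delta<1$, a Gaussian example violates \eqref{serial}, and we find the sharp replacement for its second term.

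Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:dis} compares the argument with earlier work. Complete proofs appear in the Supplementary Material below.

\medskip
\noindent{\bf Notation.} We write $|x|$ for the Euclidean norm. A matrix $B$ has spectral norm $\|B\|$ and Frobenius norm $\|B\|_\F$, and $\|B\|_{\min}=\min_{|x|=1}|Bx|$. The relation $B_1\preceq B_2$ means that $B_2-B_1$ is nonnegative definite. For a matrix $K=(K_{ij})$ of kernels, $\|K_{ij}\|_\cS$ is the norm in $L_2(\cU\times\cU)$, $\|K\|_{\cS,\F}^2=\sum_{i,j}\|K_{ij}\|_\cS^2$ and $\|K\|_{\cS,\infty}=\max_i\sum_j\|K_{ij}\|_\cS$. All limits are taken as $p,n\to\infty$.

\section{Methodology}\label{sec:method}

\subsection{Model Setup and Estimation Procedure}

Let $\Sigma_{x\eps}^{(k)}(u,v)=\cov\{X_{t+k}(u),\eps_t(v)\}$, and define $\Sigma_{xx}^{(k)}$, $\Sigma_{\eps\eps}^{(k)}$ and $\Sigma_{yy}^{(k)}$ likewise. None of them depends on $t$. With $\bar Y$ the sample mean, put
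\[
\hS_{yy}^{(k)}(u,v)=\frac1{n-k}\sum_{t=1}^{n-k}\{Y_{t+k}(u)-\bar Y(u)\}\{Y_t(v)-\bar Y(v)\}^\T .
\]
Fix a maximal lag $k_0$. We abbreviate $\sum_{k=1}^{k_0}\int_\cU\int_\cU f(k,u,v)\,\mathrm du\,\mathrm dv$ to $\int f\dmu$, and suppress $(k,u,v)$ where possible. For a nonnegative definite $p\times p$ weight $\hW(v)$, let
\[
\hM=\int\hS_{yy}\hW\hS_{yy}^\T\dmu .
\]
The number $r$ is taken as known, and $\hA$ consists of $r$ leading orthonormal eigenvectors of $\hM$. Let $P$ and $\hP$ be the orthogonal projections onto $\cC(A)$ and $\cC(\hA)$. The estimation error is
\begin{equation}\label{dist}
\cD=\{1-r^{-1}\tr(P\hP)\}^{1/2}=\frac{\|P-\hP\|_\F}{(2r)^{1/2}}=\frac{\|P(I_p-\hP)\|_\F}{r^{1/2}}\le\|P(I_p-\hP)\|.
\end{equation}

\subsection{Weight Matrix}

The weight of Guo et al.\ (2026) is
\begin{equation}\label{weight}
\hW(v)=Q\{Q^\T S(v)Q\}^{-1}Q^\T,\qquad S(v)=\hS_{yy}^{(0)}(v,v),
\end{equation}
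where $Q$ is a $p\times q$ matrix with $q>r$, independent of the data. As in their proof, the entries of $Q$ are independent standard normal variables. We keep $r$, $k_0$ and $q$ fixed; their theorem contains no growth condition on $q$, and $q$ does not enter its rates. Our proof shows that $\hM$ is well defined with probability tending to one. On the remaining event $\hA$ may be chosen arbitrarily.

\section{Theoretical Properties}\label{sec:theory}

Conditions 1, 1$'$ and 2--5 are those of Guo et al.\ (2026). The first two are alternatives.

\begin{condition}\label{c1}
$\Sigma_{\eps\eps}^{(k)}=0$ for $1\le k\le k_0$.
\end{condition}

\begin{condoneprime}
$\sup_{u,v}\|\Sigma_{\eps\eps}^{(k)}(u,v)\|=O(1)$ for $1\le k\le k_0$.
\end{condoneprime}

\begin{condition}\label{c2}
(i) $\max_j\E\int_\cU X_{tj}(u)^2\,\mathrm du=O(1)$; (ii) for some $1\le k\le k_0$, the matrix $\iint\Sigma_{xx}^{(k)}(u,v)\Sigma_{xx}^{(k)}(u,v)^\T\,\mathrm du\,\mathrm dv$ has rank $r$.
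\end{condition}

\begin{condition}\label{c3}
(i) $\max_j\E\int_\cU\eps_{tj}(u)^2\,\mathrm du=O(1)$; (ii) $\Sigma_{\eps\eps}^{(0)}(v,v)\succeq c_0I_p$ for all $v$ and a constant $c_0>0$.
\end{condition}

\begin{condition}\label{c4}
$\|A\|^2\asymp\|A\|_{\min}^2\asymp p^{1-\delta}$ for a constant $\delta\in[0,1]$.
\end{condition}

\begin{condition}\label{c5}
(i) $\|\Sigma_{x\eps}^{(k)}\|_{\cS,\infty}=o(p^{(1-\delta)/2})$ for $1\le k\le k_0$; (ii) $\cov\{X_t(u),\eps_{t+k}(v)\}=0$ for all $k\ge0$ and all $u,v$.
\end{condition}

As in the original use of Condition~\ref{c2}(ii), the factor autocovariances $\Sigma_{xx}^{(k)}$ do not vary with $p$ or $n$. Our last condition concerns the sampling error.

\begin{condition}\label{c6}
(i) $\|\hS_{yy}^{(k)}-\Sigma_{yy}^{(k)}\|_{\cS,\F}=\Op(pn^{-1/2})$ for $1\le k\le k_0$; (ii) $\max_{i,j}\E\zeta_{ij}\to0$, where $\zeta_{ij}=\sup_v|\hS_{yy,ij}^{(0)}(v,v)-\Sigma_{yy,ij}^{(0)}(v,v)|$.
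\end{condition}

For comparison, the original paper assumes the following.

\begin{condsixprime}
(i) $\max_{i,j}\E\|\hS_{yy,ij}^{(k)}-\Sigma_{yy,ij}^{(k)}\|_\cS=O(n^{-1/2})$ for $1\le k\le k_0$; (ii) $\Sigma_{yy}^{(0)}$ is Lipschitz; (iii) $\max_{i,j}\E\sup_{u,v}|\hS_{yy,ij}^{(0)}(u,v)-\Sigma_{yy,ij}^{(0)}(u,v)|=O\{(n^{-1}\log n)^{1/2}\}$.
\end{condsixprime}

Condition~\ref{c6}(ii) is weaker than 6$'$(iii), and 6$'$(ii) is dropped. Condition~\ref{c6}(i) is exactly the bound used in Step~3 of the original proof. It follows from Markov's inequality if 6$'$(i) holds in root mean square. Proposition~\ref{prop2} below shows that first moments are not enough.

\begin{theorem}\label{thm1}
Let $\hW$ be given by \eqref{weight}, and put $\beta=\max_{1\le k\le k_0}\|\Sigma_{\eps\eps}^{(k)}\|_{\cS,\F}$. Under Conditions~\ref{c2}--\ref{c6},
\[
\cD=\Op(p^{\delta}n^{-1/2}+p^{\delta-1}\beta).
\]
In particular:

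(i) under Condition~\ref{c1}, the rate \eqref{white} holds;

(ii) under Condition 1$'$, $\cD=\Op(p^{\delta}n^{-1/2}+p^{\delta-1/2})$, which gives \eqref{serial} when $p\gtrsim n$.
\end{theorem}

\begin{remark}
The assumption $p^\delta n^{-1/2}\to0$ is not needed. The theorem also gives \eqref{serial} for all $p$ and $n$ if the bound in Condition 1$'$ holds in Frobenius norm.
\end{remark}

The next two propositions justify our two departures from the original statement. Both use the weight \eqref{weight}, with $r=k_0=1$ and any fixed $q\ge2$.

\begin{proposition}\label{prop1}
Let $\delta\in[0,1)$, $p=o(n)$ and $p^\delta n^{-1/2}\to0$. There is a Gaussian model satisfying Conditions 1$'$, \ref{c2}--\ref{c6} and 6$'$ for which $1/\cD=\Op(p^{1/2-\delta}+1)$. In this model $\cD/(p^\delta n^{-1/2}+p^{\delta-1})\to\infty$ in probability.
\end{proposition}

\begin{proposition}\label{prop2}
Let $\delta=0$ and $n=p^2$. There is a strictly stationary model satisfying Conditions~\ref{c1}--\ref{c5} and 6$'$ for which $n^{1/4}\cD\to1$ in probability.
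\end{proposition}

\begin{remark}\label{rem:gap}
(i) By Proposition~\ref{prop1}, the term $p^{\delta-1/2}$ is sharp for $\delta<1/2$. For $1/2\le\delta<1$, the estimator can be inconsistent under Condition 1$'$. For $\delta=1$, \eqref{serial} is trivial because $\cD\le1$.

(ii) The discrepancy arises in Step~2 of the original proof. There $Q$ is rescaled to have $N(0,p^{-1})$ entries, and $\lambda_r(A^\T QQ^\T A)$ is treated as being of order $p^{1-\delta}$. However, this matrix has expected trace $q\|A\|_\F^2/p\asymp p^{-\delta}$. Under white noise the rate survives because, on average over $Q$, the squared noise is also reduced by a factor of order $p$.
\end{remark}

For weights that do obey the bounds asserted in the original proof, both original rates hold. The identity weight is an example.

\begin{theorem}\label{thm2}
Let $\hW$ be any nonnegative definite weight, possibly data dependent. Suppose there are constants $c,C>0$ such that, with probability tending to one, $\|\hW(v)\|\le C$ and $A^\T\hW(v)A\succeq cp^{1-\delta}I_r$ for all $v$. Assume Conditions~\ref{c2}, \ref{c4}, \ref{c5} and \ref{c6}(i). Then Condition~\ref{c1} implies \eqref{white}, and Condition 1$'$ implies \eqref{serial}.
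\end{theorem}

\section{Discussion}\label{sec:dis}

The only earlier argument for this estimator that we know of is the original one. It bounds the weight uniformly in $v$ using the Hanson--Wright inequality and Lipschitz continuity. It then introduces two population counterparts of $\hM$, bounds eigenvalues from both sides, and estimates the cross terms of several quadratic expansions. Finally, it applies an invariant subspace lemma from Lam et al.\ (2011) and converts the result into a bound on $\cD$. All of these steps are absent here. Our tools are the Courant--Fischer principle, monotonicity and convexity of matrix inversion, the identity $\E(1/\chi^2_3)=1$, and the inequalities of Markov and Cauchy--Schwarz.

Several ideas are borrowed. Viewing an autocovariance-based estimator as a singular subspace of stacked autocovariances follows Chen et al.\ (2022). Lemma~\ref{lem1} is a weighted integral form of a known bound in the tradition of Wedin (1972); its statement and argument follow Theorems~2 and~5 of Luo et al.\ (2021). Averaging over a Gaussian projection by means of the inverse Wishart mean is standard in randomized linear algebra; see Halko et al.\ (2011) and Epperly and Webber (2026). Finer descriptions of related random matrices are given by Derezi\'nski et al.\ (2020) and LeJeune et al.\ (2022).

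What we add, besides the counterexamples, is the use of this average in place of a uniform bound on the weight, and its control through small diagonal blocks in Lemma~\ref{lem2}. The blocks are what make entrywise consistency of $S(v)$ sufficient, even when $S(v)$ is singular. We give no upper bounds for non-Gaussian $Q$ or growing $q$, and we do not treat the other theorems of Guo et al.\ (2026).

\section*{References}
\begin{description}\small
\item Chang, J., Jiang, Q., Qiao, X. and Yang, L. (2026). Testing for functional white noise in high dimensions. arXiv:2607.20877.
\item Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. {\it Journal of the American Statistical Association} 117, 94--116.
\item Derezi\'nski, M., Liang, F., Liao, Z. and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.
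\item Epperly, E. N. and Webber, R. J. (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
\item Guo, S., Qiao, X., Wang, Q. and Wang, Z. (2026). Factor modeling for high-dimensional functional time series. {\it Journal of Business \& Economic Statistics}, doi:10.1080/07350015.2025.2505493. arXiv:2112.13651.
\item Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. {\it SIAM Review} 53, 217--288.
\item Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: Inference for the number of factors. {\it The Annals of Statistics} 40, 694--726.
\item Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. {\it Biometrika} 98, 901--918.
\item LeJeune, D., Patil, P., Javadi, H., Baraniuk, R. G. and Tibshirani, R. J. (2022). Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.
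\item Luo, Y., Han, R. and Zhang, A. R. (2021). A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound. {\it Linear Algebra and Its Applications} 630, 225--240. arXiv:2008.01312.
\item Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. {\it Journal of Econometrics} 208, 231--248.
\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. {\it BIT} 12, 99--111.
\end{description}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

Section~\ref{sec:proofs} proves the results of Section~\ref{sec:theory}, using two lemmas established in Section~\ref{sec:lemmas}. The whole proof of Theorem~\ref{thm1} consists of Sections~\ref{sec:pf1} and~\ref{sec:lemmas}.

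\section{Proofs of main theoretical results}\label{sec:proofs}

By \eqref{model} and Condition~\ref{c5}(ii), at lags $1,\dots,k_0$ we have
\begin{equation}\label{split}
\hS_{yy}=AB+\Delta,\qquad B=\Sigma_{xx}A^\T+\Sigma_{x\eps},\qquad \Delta=\hS_{yy}-\Sigma_{yy}+\Sigma_{\eps\eps}.
\end{equation}
Define the noise level $e\ge0$ and the signal level $s\ge0$ by
\[
e^2=\lambda_{\max}\Big(\int\Delta\hW\Delta^\T\dmu\Big),\qquad
s^2=\lambda_{\min}\Big(\int B\hW B^\T\dmu\Big).
\]
Lemma~\ref{lem1} states that $s\|A\|_{\min}\cD\le2e$, so it suffices to bound these two numbers. We also note that, by Condition~\ref{c5}(i),
\begin{equation}\label{cross}
\int\|\Sigma_{x\eps}\|_\F^2\dmu\le r\sum_{k=1}^{k_0}\|\Sigma_{x\eps}^{(k)}\|_{\cS,\infty}^2=o(p^{1-\delta}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm1}}\label{sec:pf1}

{\bf Step 1.} We show that $e=\Op\{p^{-1/2}(pn^{-1/2}+\beta)\}$.

Let $m=q+2$, $L=\lfloor p/m\rfloor$ and $J_l=\{(l-1)m+1,\dots,lm\}$ for $1\le l\le L$. For a nonnegative definite matrix $S$ with principal submatrices $S_{J_l}$, put
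\begin{equation}\label{omega}
\omega(S)=\sum_{l=1}^L\lambda_{\min}(S_{J_l}).
\end{equation}
Conditions~\ref{c3}(ii) and~\ref{c5}(ii) give $\Sigma_{yy}^{(0)}(v,v)\succeq c_0I_p$. Hence, for every $v$,
\[
\omega\{S(v)\}\ge c_0L-\sum_{l=1}^L\sum_{i,j\in J_l}\zeta_{ij}.
\]
The double sum has mean $o(L)$ by Condition~\ref{c6}(ii). It is therefore at most $c_0L/2$ on an event $\Omega$ that is determined by the data $Y$ and has probability tending to one.

On $\Omega$, Lemma~\ref{lem2} gives $\E\{\hW(v)\mid Y\}\preceq Cp^{-1}I_p$ for every $v$, where $C$ depends only on $q$ and $c_0$. By Fubini's theorem, almost surely on $\Omega$, the weight exists for almost every $v$ and the integrals defining $\hM$, $e$ and $s$ are finite. Since $\Delta$ is determined by $Y$, on $\Omega$ we have
\[
\E(e^2\mid Y)\le\int\tr\{\Delta\,\E(\hW\mid Y)\,\Delta^\T\}\dmu\le\frac Cp\int\|\Delta\|_\F^2\dmu .
\]
The last integral is $\Op(p^2n^{-1}+\beta^2)$ by Condition~\ref{c6}(i). The claim follows from the conditional Markov inequality.

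\medskip\noindent
{\bf Step 2.} We show that $1/s=\Op(p^{1/2}/\|A\|_{\min})$.

Let $h(v)=\tr\{Q^\T S(v)Q\}$, so that $\hW\succeq QQ^\T/h$. We have $\E h(v)=q\,\E\tr S(v)\le qn^{-1}\sum_t\E|Y_t(v)|^2$. Conditions~\ref{c2}(i), \ref{c3}(i) and~\ref{c4} thus give $\int h\dmu=\Op(p)$.

Let the columns of $U$ be an orthonormal basis of $\cC(A)$, and put
\[
\xi=\|Q^\T U\|_{\min},\qquad\kappa=\min_{|y|=1}\int|\Sigma_{xx}^\T y|\dmu .
\]
As $Q^\T U$ is a $q\times r$ standard Gaussian matrix, $\xi$ is almost surely positive and its law does not depend on $p$ or $n$. The constant $\kappa$ is positive by Condition~\ref{c2}(ii) and compactness. For every unit vector $y\in\mathbb R^r$, the Cauchy--Schwarz and triangle inequalities yield
\[
\Big(\int h\dmu\int y^\T B\hW B^\T y\dmu\Big)^{1/2}
\ge\int|Q^\T B^\T y|\dmu
\ge\kappa\xi\|A\|_{\min}-\int\|\Sigma_{x\eps}Q\|_\F\dmu .
\]
Since $\E\|\Sigma_{x\eps}Q\|_\F^2=q\|\Sigma_{x\eps}\|_\F^2$, the last integral is $\op(\|A\|_{\min})$ by \eqref{cross} and Condition~\ref{c4}. Minimizing over $y$ gives $s(\int h\dmu)^{1/2}\ge\{\kappa\xi-\op(1)\}\|A\|_{\min}$, which proves the claim.

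\medskip\noindent
{\bf Step 3.} By Lemma~\ref{lem1} and Steps 1 and 2,
\[
\cD=\Op\Big(\frac{pn^{-1/2}+\beta}{\|A\|_{\min}^2}\Big)=\Op(p^\delta n^{-1/2}+p^{\delta-1}\beta).
\]
Condition~\ref{c1} gives $\beta=0$. Condition 1$'$ gives $\beta=O(p^{1/2})$, because $\|\Sigma_{\eps\eps}\|_\F\le p^{1/2}\|\Sigma_{\eps\eps}\|$. This proves (i) and (ii).\hfill$\square$

\subsection{Proofs of Propositions~\ref{prop1} and~\ref{prop2}}

Both examples use constant curves on $\cU=[0,1]$, so Condition 6$'$(ii) is automatic. Let $\{X_t\},\{\eta_{t1}\},\dots,\{\eta_{tp}\}$ be independent centred Gaussian MA(1) sequences with unit variance. The lag-one autocovariance is $1/2$ for $X_t$ and $\rho\in[-1/2,1/2]$ for each $\eta_{tj}$. For a nonrandom $a\in[-2,2]^p$, consider
\begin{equation}\label{gauss}
Y_t=aX_t+\eta_t,\qquad\text{so that}\quad\Sigma_{yy}^{(1)}=\tfrac12aa^\T+\rho I_p.
\end{equation}
For $k=0,1$, the products $Y_{t+k,i}Y_{tj}$ form a $2$-dependent sequence with bounded variance. The sample means are centred Gaussian with variance $O(n^{-1})$. Hence, uniformly in $a$ and $\rho$,
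\begin{equation}\label{mse}
\max_{i,j}\E\big(\hS_{yy,ij}^{(k)}-\Sigma_{yy,ij}^{(k)}\big)^2=O(n^{-1}),\qquad k=0,1.
\end{equation}
If $|a|^2\asymp p^{1-\delta}$, model \eqref{gauss} therefore satisfies Conditions 1$'$, \ref{c2}--\ref{c6} and 6$'$. Below, $\mathbf 1$ denotes the $p$-vector of ones.

\begin{proof}[Proof of Proposition~\ref{prop1}]
Take $A=a=p^{-\delta/2}\mathbf 1$ and $\rho=1/2$. Write
\[
Z=2\hS_{yy}^{(1)}Q=AA^\T Q+Q+R,\qquad R=2(\hS_{yy}^{(1)}-\Sigma_{yy}^{(1)})Q.
\]
By \eqref{mse}, $\E\|R\|_\F^2=O(p^2/n)=o(p)$. By the law of large numbers, $p^{-1}Q^\T(I_p-P)Q\to I_q$ in probability. Also $\|AA^\T Q\|=\Op(|A|^2)$ and $\|Q\|=\Op(p^{1/2})$. Consequently,
\[
\|(I_p-P)Z\|_{\min}=p^{1/2}\{1+\op(1)\},\qquad\|Z\|=\Op(p^{1-\delta}+p^{1/2}).
\]
Since $4\hM=Z(Q^\T SQ)^{-1}Z^\T$, with probability tending to one the unit vector $\hA$ equals $Zz$ for some $z\in\mathbb R^q$. Then
\[
\cD=\frac{|(I_p-P)Zz|}{|Zz|}\ge\frac{\|(I_p-P)Z\|_{\min}}{\|Z\|},
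\]
so $1/\cD=\Op(p^{1/2-\delta}+1)$. Finally, $d_n=p^\delta n^{-1/2}+p^{\delta-1}$ satisfies
\[
d_n(p^{1/2-\delta}+1)=(p/n)^{1/2}+p^{-1/2}+d_n\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
Draw $b$ uniformly from the $2p$ signed coordinate vectors of $\mathbb R^p$, once for all $t$ and independently of everything else. Take
\[
A=\mathbf 1,\qquad\eps_t=bX_t+\eta_t,\qquad\rho=-1/(2p).
\]
We have $\E b=0$ and $\E(bb^\T)=I_p/p$. Thus $\eps_t$ is uncorrelated with the factor at all lags and has covariance $(1+1/p)I_p$. It is white noise, since $\Sigma_{\eps\eps}^{(1)}=I_p/(2p)+\rho I_p=0$ and the higher lags vanish. So Conditions~\ref{c1}--\ref{c5} hold.

Given $b$, the data follow \eqref{gauss} with $a=\mathbf 1+b$. For $k=0,1$, the conditional and unconditional lag-$k$ autocovariances differ in entry $(i,j)$ by
\[
2^{-k}\{b_i+b_j+b_ib_j-\E(b_ib_j)\}.
\]
This has mean absolute value at most $4/p=4n^{-1/2}$. Together with \eqref{mse}, applied conditionally, this verifies Condition 6$'$.

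Now apply Theorem~\ref{thm1} to the conditional model, in which $\beta=|\rho|p^{1/2}\le1$. It shows that the distance from $\cC(\hA)$ to $\cC(a)$ is $\Op(1/p)$. This also holds unconditionally: by permutation symmetry, the conditional law of that distance depends only on the sign of $b$. On the other hand, the distance from $\cC(a)$ to $\cC(A)$ is
\[
\frac{|(I_p-P)a|}{|a|}=\frac{(1-1/p)^{1/2}}{|\mathbf 1+b|}=p^{-1/2}\{1+o(1)\}.
\]
The distance in \eqref{dist} is a metric, so $p^{1/2}\cD\to1$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

Work on the event where the two bounds on $\hW$ hold. Then $e^2\le C\int\|\Delta\|^2\dmu$. This is $\Op(p^2n^{-1})$ under Condition~\ref{c1} and $\Op(p^2n^{-1}+1)$ under Condition 1$'$. The triangle inequality in $L_2(\mu)$, Condition~\ref{c2}(ii) and \eqref{cross} give
\[
s\ge\Big\{cp^{1-\delta}\lambda_{\min}\Big(\int\Sigma_{xx}\Sigma_{xx}^\T\dmu\Big)\Big\}^{1/2}
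-\Big(C\int\|\Sigma_{x\eps}\|_\F^2\dmu\Big)^{1/2}\gtrsim p^{(1-\delta)/2}.
\]
Lemma~\ref{lem1} yields $\cD\lesssim p^{\delta-1}e$, and both rates follow.\hfill$\square$

\section{Auxiliary lemmas}\label{sec:lemmas}

The first lemma is deterministic.

\begin{lemma}\label{lem1}
For any nonnegative definite weight for which the integrals defining $e$ and $s$ are finite, $s\|A\|_{\min}\cD\le2e$.
\end{lemma}

\begin{proof}
For a unit vector $x\in\mathbb R^p$, \eqref{split} and the triangle inequality in $L_2(\mu)$ give
\[
\Big|(x^\T\hM x)^{1/2}-\Big(\int|\hW^{1/2}B^\T A^\T x|^2\dmu\Big)^{1/2}\Big|\le e.
\]
First let $x$ range over the $(p-r)$-dimensional kernel of $A^\T$. The integral vanishes there, so $\lambda_{r+1}(\hM)\le e^2$ by the Courant--Fischer principle. Next let $x$ be orthogonal to $\cC(\hA)$. Then $x^\T\hM x\le\lambda_{r+1}(\hM)\le e^2$, and the same display gives
\[
2e\ge s|A^\T x|\ge s\|A\|_{\min}|Px|.
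\]
Maximize over such $x$ and use \eqref{dist}.
\end{proof}

The second lemma bounds the mean of the weight. It uses $m$, $L$, $J_l$ and $\omega$ as defined at \eqref{omega}.

\begin{lemma}\label{lem2}
Let $S$ be a nonrandom nonnegative definite $p\times p$ matrix with $\omega(S)>0$. Then $W(S)=Q(Q^\T SQ)^{-1}Q^\T$ exists almost surely, and $\E W(S)\preceq\{qm/\omega(S)\}I_p$.
\end{lemma}

\begin{proof}
We first show that $\E W(\Pi)\preceq qI_p$ for an orthogonal projection $\Pi$ of rank $m$. By rotation invariance we may assume that $\Pi$ selects the first $m$ coordinates. Split $Q$ into its first $m$ rows $G$ and its remaining rows $H$, so that $W(\Pi)=Q(G^\T G)^{-1}Q^\T$. The upper diagonal block of $W(\Pi)$ is a projection, and the off-diagonal blocks have mean zero. The lower diagonal block has mean $\E\tr\{(G^\T G)^{-1}\}I_{p-m}$. Each diagonal entry of $(G^\T G)^{-1}$ is the reciprocal of the squared distance from a column of $G$ to the span of the others. That squared distance is $\chi^2_{m-q+1}=\chi_3^2$, and $\E(1/\chi^2_3)=1$. The expected trace is therefore $q$, as required.

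Now let $(\lambda_j,\phi_j)$ be orthonormal eigenpairs of $S$ with $\lambda_1\ge\dots\ge\lambda_p$. Put $\tau=\sum_{l=1}^L\lambda_{lm}$ and $V=\sum_{j\ge m}\lambda_j\phi_j\phi_j^\T$. Each $J_l$ has $m$ elements, so it supports a unit vector $x$ orthogonal to $\phi_1,\dots,\phi_{m-1}$. For this vector, $\lambda_{\min}(S_{J_l})\le x^\T Sx=x^\T Vx\le\tr V_{J_l}$. Summing over $l$ gives
\[
\omega(S)\le\tr V=\sum_{j\ge m}\lambda_j\le m\tau,
\]
where the last step uses $\lambda_j\le\lambda_{lm}$ for $lm\le j<(l+1)m$.

Finally, let $\Pi_l=\sum_{j\in J_l}\phi_j\phi_j^\T$ and $\alpha_l=\lambda_{lm}/\tau$. Then $\sum_l\alpha_l=1$ and $S\succeq\tau\sum_l\alpha_l\Pi_l$. Each $Q^\T\Pi_lQ$ is almost surely positive definite, and hence so is $Q^\T SQ$. Inversion of positive definite matrices is decreasing and convex in the order $\preceq$, so
\[
\E W(S)\preceq\frac1\tau\sum_{l=1}^L\alpha_l\,\E W(\Pi_l)\preceq\frac q\tau I_p\preceq\frac{qm}{\omega(S)}I_p.\qedhere
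\]
\end{proof}

\end{document}
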